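# Unconditional One-Way Secure Computation over Every Non-Trivial Noisy Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-way secure computation, a sender makes a single transmission over a noisy channel. The receiver should obtain a prescribed random function of her data and nothing else, and the sender should not learn the outcome. A characterisation of the finite channels that allow this for every task has been missing since the model was introduced in 2015. The binary erasure and binary symmetric channels have been considered insufficient, and the published protocols for them rely on obfuscation. We settle the question for statistical security and semi-honest parties: *a finite channel is complete if and only if two of its inputs have output distributions that are different but not disjoint*. Error ε then costs poly(1/ε) channel uses. Over the binary erasure channel, we obtain random oblivious transfer that runs in polynomial time, needs no cryptographic assumption, and resists a malicious sender. The known impossibility argument fails because our receiver has a small probability of undetected error.

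## 1 Introduction

Noisy channels enable cryptography without computational assumptions. If two parties can exchange messages, almost any noise suffices for secure computation (Crépeau & Kilian, 1988; Crépeau et al., 2004). A broadcaster or a storage device, however, receives no replies.

**One-Way Secure Computation.** Garg et al. (2015) ask what remains possible when only the sender speaks. The central task is *random oblivious transfer* (ROT): the sender holds two messages, the receiver learns one of them at random, and the sender does not learn which. A channel is *complete* if it supports every task of this kind. Garg et al. left the completeness of finite channels open. Agrawal et al. (2020) showed that the channel which itself performs ROT on bits is complete with inverse-polynomial error, and that no finite channel is complete with negligible error.

**The Monotonicity Barrier.** Natural channels appeared to be too weak. Over an erasure channel, receiving more symbols should only help. The events of recovering the two messages should then be positively correlated, whereas ROT needs them to be exclusive. This argument of Garg et al. (2015) is quoted as showing that ROT over the erasure channel is information-theoretically impossible. Agrawal et al. (2021) circumvent it with ideal obfuscation and a computationally bounded receiver.

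**Least Privilege and Decoys.** Stadler et al. (2024) study a related goal in machine learning: a representation that reveals a task label and nothing else. Their impossibility result combines two observations. First, an observation that has positive probability under every input excludes no input. Second, once values are *shattered* into many equally likely pieces (Issa et al., 2020), multiplicity offsets probability, and only supports matter.

They use these observations to exhibit an attribute that leaks. Our construction has a loose resemblance to this argument, but protects a secret. Our sender plants a pattern that channel noise could also have produced, at one of exponentially many equally likely locations. Each location is very unlikely to show the pattern by chance, but there are so many that the noise supplies plenty of decoys.

**Contributions.**

1. We characterise the finite channels that are complete for statistically secure one-way computation (Theorem 1). They include the binary erasure and binary symmetric channels.
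2. We show that every complete channel achieves error ε with poly(1/ε) uses. For the erasure channel and the Z-channel, both parties run in polynomial time.
3. We obtain polynomial-time ROT over the erasure channel with statistical security against a malicious sender (Theorem 2). For this channel, neither obfuscation nor a bound on the receiver is needed.

**Related Work.** The closest works are the three papers on one-way computation above. Read as a claim about all protocols with small error, the quoted impossibility is refuted by Theorem 1. Its argument needs a *Las Vegas* protocol, one that never outputs a wrong message. That proviso is not our observation; we recall it from the work of Agrawal et al. What we show is that the conclusion fails without it.

Several of our tools are known. Comparing planted and natural structures by a second moment is standard (Juels & Peinado, 2000). So are hiding a sparse signal in noise (Bash et al., 2013), leftover hashing (Impagliazzo et al., 1989), and cut-and-choose. We take the use of anti-concentration at a decoding threshold from Agrawal et al. (2020). Our main gadget is inspired by the tribes function (Ben-Or & Linial, 1985) and by the random monotone functions of Talagrand (1996).

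## 2 Problem Setup

**Notation.** A finite channel $W$ assigns to each input $x$ a distribution $W_x$ on a finite output set. We call these distributions its *rows*, and different uses of a channel are independent. We write $\approx_\varepsilon$ for total variation distance at most $\varepsilon$, and $\log$ for the base-2 logarithm. For $0<p<1$, we use four channels:

- $\mathsf{BEC}_p$ replaces a bit by $\bot$ with probability $p$.
- The Z-channel $\mathsf{ZC}_p$ delivers $0$ unchanged, and turns $1$ into $0$ with probability $p$.
- $\mathsf{Coin}_p$ has inputs $0,1,*$. It delivers $0$ and $1$ unchanged. On input $*$, it outputs $0$ with probability $p$ and $1$ otherwise.
- $\mathsf{ROT}$ maps two bits $(m_0,m_1)$ to $(b,m_b)$ for a fair bit $b$.

**Assumptions on the Channel.** Our results depend on how the rows overlap.

**Definition 1.** A channel is *non-trivial* if it has two different rows whose supports intersect. It is *erasure-like* if it has two rows whose supports intersect but are not equal.

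$\mathsf{BEC}_p$ and $\mathsf{ZC}_p$ are erasure-like. A binary symmetric channel with crossover probability in $(0,1/2)$ is non-trivial but not erasure-like.

**Problem Setup.** A *task* is a finite channel $F$ from $\mathcal A$ to $\mathcal B$ that the parties want to emulate using $W$.

**Definition 2 (One-way protocol).** An *$(n,\varepsilon)$-protocol* for $F$ over $W$ consists of an encoder $\mathrm{Enc}$, a decoder $\mathrm{Dec}$ and a randomised simulator $\mathrm{Sim}$. On input $a$, the sender draws coins $R$, whose law does not depend on $a$, and sends $\mathrm{Enc}(a,R)$ through $n$ uses of $W$. Let $Z$ be the received word, and let $Y\sim F_a$ be independent of $R$. For every $a$ we require

$$(R,\mathrm{Dec}(Z))\approx_\varepsilon (R,Y),\tag{S}$$

$$(Z,\mathrm{Dec}(Z))\approx_\varepsilon(\mathrm{Sim}(Y),Y).\tag{R}$$

The channel $W$ is *complete* if such a protocol exists for every $F$ and every $\varepsilon>0$.

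Condition (S) says that the output is correct and that the sender does not learn it. Condition (R) is the least-privilege requirement: the receiver learns only the output. The parties have no feedback and no shared randomness.

**Semi-Honest vs. Malicious Senders.** The receiver sends nothing, so he cannot deviate. The sender can. We call a protocol *secure against a malicious sender* if its decoder may also abort and, in addition to (S) and (R), the following holds:

**(M)** For every transmitted word, the law of $\mathrm{Dec}(Z)$ is within $\varepsilon$ of a mixture of the laws $F_a$ and the point mass on "abort".

For claims about running time, we assume that all probabilities are rational, that $F$ is given as a table, and that the sender can sample uniformly from a range of integers. Hidden constants may depend on $W$ or $p$.

## 3 The Completeness of Finite Channels

### 3.1 Strawman Approach: Protocols That Never Err

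Consider a Las Vegas protocol for $\mathsf{ROT}$ over $\mathsf{BEC}_p$. Any word obtained from $Z$ by erasing further symbols could have come from the same codeword. The receiver can therefore decode all such words and trust every answer. For a fixed codeword, the events that this search finds $m_0$ and that it finds $m_1$ are both increasing in the set of received positions. Each has probability at least about $1/2$. By the inequality of Harris (1960), both occur with probability at least about $1/4$, so the protocol is insecure. This is the argument of Garg et al. (2015).

If the decoder may err, the receiver can no longer trust exponentially many answers. He can still erase one random position, which gives a much weaker bound, in the spirit of the negligible-error impossibility of Agrawal et al. (2020).

**Proposition 1.** Every $(n,\varepsilon)$-protocol for $\mathsf{ROT}$ over $\mathsf{BEC}_p$ has $\varepsilon\ge 1/(16n+2)$.

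All proofs appear in Appendix A. We show next that this weaker bound is tight up to the exponent.

### 3.2 Characterisation of Complete Channels

**Theorem 1 (Completeness dichotomy).** Let $W$ be a finite channel.

1. If $W$ is trivial, every protocol for $\mathsf{ROT}$ over $W$ has error at least $1/12$.
2. If $W$ is non-trivial, then for every task $F$ and every $0<\varepsilon\le1/2$ there is an $(n,\varepsilon)$-protocol for $F$ over $W$ with
$$n\le C_W\,\big(|\mathcal A||\mathcal B|/\varepsilon\big)^{c},$$
where $c$ is an absolute constant. The encoder runs in polynomial time. If $W$ is erasure-like, so does the decoder.

**Interpretation.** The dividing line is the one that arises in least-privilege learning. Regard $W$ as a labelling process: let $X$ have full support, let $Y\sim W_X$, and let $T=W_X$ be the minimal sufficient representation of $X$ for $Y$. The closed form of conditional maximal leakage (Issa et al., 2020) gives

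$$\mathcal L(X\to T\mid Y)=\log\max_y\sum_t\max_{x:\,W_x(y)>0}\Pr[T=t\mid X=x].$$

The sum counts the distinct rows that are positive at $y$. Hence $W$ is complete exactly when $T$ violates the perfect least-privilege principle of Stadler et al. (2024). Our protocols do not contradict their trade-off. Their label is drawn independently of the representation given the data, whereas our output is created by the transmission.

For the erasure channel we can also drop the assumption that the sender follows the protocol.

**Theorem 2 (Malicious sender).** For every rational $0<p<1$ and every $0<\varepsilon\le 1/2$, there is a protocol for $\mathsf{ROT}$ over $\mathsf{BEC}_p$ that satisfies (S), (R) and (M) with error $\varepsilon$. Its length and the running times of both parties are polynomial in $1/\varepsilon$.

**Takeaways.** Any overlap between different rows suffices for one-way secure computation. Over the erasure channel, the best error for $\mathsf{ROT}$ with $n$ uses is $n^{-\Theta(1)}$.

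## 4 The Construction

We prove the positive part of Theorem 1 through the chain

$$W\ \longrightarrow\ \mathsf{BEC}_{1/2}\ \longrightarrow\ \mathsf{ZC}_p\ \longrightarrow\ \mathsf{Coin}_p\ \longrightarrow\ F,$$

in which each channel emulates the next. An erasure-like $W$ emulates a Z-channel directly.

### 4.1 Hiding a Coin among Decoys

The main step emulates $\mathsf{Coin}_p$ over $\mathsf{ZC}_p$. The sender must be able to deliver a nearly certain $1$ that looks like the lucky outcome of a coin toss.

To see how, take $p=1/2$ and about $\delta2^k$ disjoint groups of $k$ positions. The receiver outputs $0$ if some group arrives as all zeros. To deliver $1$, the sender sends only ones, which fails with probability at most about $\delta$. To deliver $0$, she zeroes a random group. To toss a coin, she zeroes all but one position of a random group. If that last $1$ survives, the receiver sees a group with a single $1$. But the noise creates about $\delta k$ such groups anyway, so for $k\gg1/\delta$ he cannot detect hers.

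This scheme has exponential length. To make it polynomial, we let the groups overlap, as the cycles of a layered graph.

**The Ring Protocol.** Take $k$ layers of $m$ vertices, indexed by $\mathbb Z_k$, and join every vertex to every vertex of the next layer. Assign $t$ channel uses, or *positions*, to each edge. A *ring* is a cycle with one vertex in each layer. There are $m^k$ rings, each with $kt$ positions. The sender draws a uniform ring $C$ and a uniform position $j$ on it.

- On input $1$, she sends $1$ everywhere.
- On input $0$, she sends $0$ on $C$ and $1$ elsewhere.
- On input $*$, she does the same as on input $0$, but sends $1$ at $j$.

The receiver outputs $0$ if and only if some ring arrives as all zeros.

**Proposition 2.** For $0<\delta\le1/2$ and suitable $k,m,t$, the ring protocol emulates $\mathsf{Coin}_p$ over $\mathsf{ZC}_p$ with error $3\delta$ and $O(\delta^{-21}\log^3(1/\delta))$ uses. Both parties run in polynomial time.

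**From Coins to ROT.** Two uses of $\mathsf{Coin}_{1/2}$ give $\mathsf{ROT}$ with no error. The sender inputs $(m_0,*)$ if $m_0=m_1$, and $(*,m_0)$ otherwise. In both cases the received pair is distributed as $(m_b,\,m_b\oplus b)$ for a fair bit $b$, which is a relabelling of $(b,m_b)$.

This also shows where the strawman attack fails. A receiver who decodes $(1,1)$ can turn either bit into $0$ by discarding a surviving $1$. The two choices give opposite values for the other message, and the decoys prevent him from telling which is right.

### 4.2 From Any Channel to Any Task

The remaining steps are as follows.

**Proposition 3.** For every erasure-like $W$ there is a $0<p<1$ such that $W$ emulates $\mathsf{ZC}_p$ with error $\delta$ and $O(\delta^{-2})$ uses. Both parties run in polynomial time. For an erasure channel, $p$ is its erasure probability.

**Proposition 4.** Every non-trivial $W$ emulates $\mathsf{BEC}_{1/2}$ with error $\delta$, $\mathrm{poly}(1/\delta)$ uses and a polynomial-time encoder.

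**Proposition 5.** $\mathsf{Coin}_p$ emulates every task $F$ with error $2\delta$ and $O(|\mathcal A||\mathcal B|\delta^{-2}\log(|\mathcal B|/\delta))$ uses. Both parties run in polynomial time.

In each statement $0<\delta\le1/2$. Propositions 2 and 3 alone already give $\mathsf{ROT}$ over $\mathsf{BEC}_{1/2}$.

## 5 Limitations and Future Work

Our polynomials have large degree, and we have not determined the optimal exponent.

For channels that are not erasure-like, including the binary symmetric channel, the decoder of Proposition 4 uses exhaustive search. Our protocol then has polynomial length, but its receiver needs time exponential in $\mathrm{poly}(1/\varepsilon)$. The obfuscation-based protocol of Agrawal et al. (2021) retains an advantage in running time there.

Finally, the dichotomy concerns semi-honest senders. We prove malicious security only for ROT over the erasure channel.

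## 6 Conclusions

A finite channel is complete for statistically secure one-way computation exactly when it is non-trivial. The monotonicity barrier disappears once the receiver may err silently with small probability. The noise can then produce many near-errors while actual errors stay rare, and the sender can hide a coin toss among the near-errors.

## Impact Statement

This work is theoretical. Its guarantees require that both parties face the specified channel, and they need not hold against a receiver with better reception. The protocols establish feasibility and are too long for practical use.

## References

Agrawal, S., Ishai, Y., Kushilevitz, E., Narayanan, V., Prabhakaran, M., Prabhakaran, V., and Rosen, A. Cryptography from one-way communication: On completeness of finite channels. In *ASIACRYPT*, 2020.

Agrawal, S., Ishai, Y., Kushilevitz, E., Narayanan, V., Prabhakaran, M., Prabhakaran, V., and Rosen, A. Secure computation from one-way noisy communication, or: Anti-correlation via anti-concentration. In *CRYPTO*, 2021.

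Bash, B. A., Goeckel, D., and Towsley, D. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications*, 2013.

Ben-Or, M. and Linial, N. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

Crépeau, C. and Kilian, J. Achieving oblivious transfer using weakened security assumptions. In *FOCS*, 1988.

Crépeau, C., Morozov, K., and Wolf, S. Efficient unconditional oblivious transfer from almost any noisy channel. In *SCN*, 2004.

Garg, S., Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Cryptography with one-way communication. In *CRYPTO*, 2015.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

Impagliazzo, R., Levin, L. A., and Luby, M. Pseudo-random generation from one-way functions. In *STOC*, 1989.

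Issa, I., Wagner, A. B., and Kamath, S. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3), 2020.

Juels, A. and Peinado, M. Hiding cliques for cryptographic security. *Designs, Codes and Cryptography*, 2000.

Stadler, T., Kulynych, B., Gastpar, M. C., Papernot, N., and Troncoso, C. The fundamental limits of least-privilege learning. In *ICML*, 2024.

Talagrand, M. How much are increasing sets positively correlated? *Combinatorica*, 1996.

## A Formal Details

**Composition.** Call a protocol *pointwise* if (S) holds conditionally on every value of the coins.

**Lemma 1.** An $(n_1,\varepsilon_1)$-protocol for $V$ over $W$ and an $(n_2,\varepsilon_2)$-protocol for $F$ over $V$ give an $(n_1n_2,\ n_2\varepsilon_1+\varepsilon_2)$-protocol for $F$ over $W$. If both are pointwise, so is the result.

*Proof.* The sender computes $(v_i)_{i\le n_2}=\mathrm{Enc}_2(a,R)$ and encodes each $v_i$ with fresh coins $R_i$. The receiver decodes each block $Z_i$ to $Y_i'$ and applies $\mathrm{Dec}_2$. Given $R$, let $Y_i\sim V_{v_i}$ be independent of each other and of all the $R_i$.

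The blocks are independent given $R$. So by the inner (S), replacing $(R_i,Y_i')_i$ by $(R_i,Y_i)_i$ costs at most $n_2\varepsilon_1$. The $R_i$ are then independent of everything else, and the outer (S) applies. The same argument with all coins fixed gives the pointwise claim.

By the inner (R), replacing $(Z_i,Y_i')_i$ by $(\mathrm{Sim}_1(Y_i),Y_i)_i$ costs at most $n_2\varepsilon_1$. The outer (R) then proves (R) for the simulator that applies $\mathrm{Sim}_1$ to each symbol of $\mathrm{Sim}_2(Y)$. ∎

**Announcements.** We sometimes let the sender *announce* a string of fixed length $L$ without noise. Lemma 1 is unaffected, as announcements are passed on unchanged. Over a channel with two different rows, an announcement can be implemented at additional error $\delta$ by repeating each bit $O(\log(L/\delta))$ times. The receiver recovers the string except with probability $\delta$. The simulator passes its simulated string through the same code and channel.

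**Decoys.** The next lemma shows when a planted pattern is hidden. The probability of an individual pattern enters only through the expected number of patterns.

**Lemma 2.** Let $Q$ be a distribution on a finite set, and let $E_1,\dots,E_M$ be events of equal positive probability. Put
$$N=\sum_s\mathbf 1_{E_s},\qquad Q^*=\frac1M\sum_sQ(\cdot\mid E_s).$$
If $\mathbb E_Q[N\mid E_s]\le\mathbb E_QN+D$ for every $s$, then the total variation distance between $Q^*$ and $Q$ is at most $\frac12\sqrt{D/\mathbb E_QN}$. For independent events one can take $D=1$.

*Proof.* We have $Q^*(z)=Q(z)N(z)/\mathbb E_QN$. Therefore
$$\chi^2(Q^*\|Q)=\frac{\mathbb E_{Q^*}N}{\mathbb E_QN}-1\le \frac{D}{\mathbb E_QN}.$$
By Cauchy–Schwarz, total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

### A.1 Omitted Proofs

**Proof of Proposition 1.** Let the two messages be uniform. Write $b(Z)$ for the index in $\mathrm{Dec}(Z)$, and obtain $Z'$ from $Z$ by erasing a uniformly chosen position. For fixed input and coins, the law of $Z'$ is at most $1/p$ times the law of $Z$. By (S), $\mathrm{Dec}(Z')$ therefore contains a wrong message with probability at most $\varepsilon/p$.

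For fixed input and coins, $b(Z)$ is a Boolean function of $n$ independent erasure indicators. The Efron–Stein inequality gives
$$\operatorname{Var}b(Z)\le p(1-p)\sum_i\Pr[i\text{ is pivotal}]=pn\Pr[b(Z')\ne b(Z)].$$
This variance equals $1/4-\beta^2\ge1/4-\beta/2$, where $\beta=|\Pr[b(Z)=1]-1/2|$. By (S), $\beta$ averages to at most $\varepsilon$. So the overall probability $\gamma$ that $b(Z')\ne b(Z)$ satisfies $pn\gamma\ge1/4-\varepsilon/2$.

The receiver now guesses $m_{1-b(Z)}$. He uses $\mathrm{Dec}(Z')$ if the indices differ, and a fair coin otherwise. He succeeds with probability at least $1/2+\gamma/2-\varepsilon/p$. By (R), this is at most $1/2+\varepsilon$, so $p\gamma\le4\varepsilon$. Hence $1/4-\varepsilon/2\le4n\varepsilon$. ∎

**Proof of Proposition 2.**

*Parameters.* Let $k=\max\{3,\lceil\delta^{-3}p/(1-p)\rceil\}$. For $t\ge1$, put
$$q=p^t,\qquad \kappa=\frac{kt(1-p)}{p},\qquad m=\lfloor\delta^{1/k}/q\rfloor .$$
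Then $\kappa\ge\delta^{-3}$ and $mq\le1$. Choose the least $t$ with
$$m\ge2k^2(1+\kappa).\tag{1}$$
We have $t=O(\log(1/\delta))$ and, by minimality, $m=O(k^3t)$. The length $km^2t$ is therefore as claimed.

Let $\mu=(mq)^k$. Since $m\le\delta^{1/k}/q<m+1$ and $(m/(m+1))^k\ge1-k/(m+1)\ge1/2$, we have
$$\delta/2\le\mu\le\delta.\tag{2}$$
The decoder runs in polynomial time: from each vertex of layer $0$, it follows all-zero edges for $k$ steps and checks whether it can return to that vertex.

*Errors are rare.* Let $Q$ be the law of $Z$ on input $1$. Its bits are independent, and each is $0$ with probability $p$. A union bound over rings gives
$$Q(\mathrm{Dec}=0)\le m^kp^{kt}=\mu\le\delta.\tag{3}$$

*Decoys are plentiful.* Let $E_{C,j}$ be the event that, on ring $C$, the received word is $1$ at $j$ and $0$ elsewhere. These events have equal probability under $Q$. Their count $N$ is the number of rings with exactly one $1$, and by (2),
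$$\mathbb E_QN=m^k\cdot kt\,(1-p)p^{kt-1}=\mu\kappa\ge\delta^{-2}/2 .$$

Condition on $E_{C,j}$. The ring $C$ contributes $1$ to $N$. Rings that share no edge with $C$ are unaffected, and contribute at most $\mathbb E_QN$ in expectation.

Every other ring shares with $C$ a set of edges indexed by a non-empty proper subset of $\mathbb Z_k$. Suppose this subset consists of $\nu\ge1$ maximal cyclic runs and misses $u$ indices.

- There are $2\binom{k}{2\nu}\le k^{2\nu}$ subsets with $\nu$ runs.
- The shared edges fix $k-u+\nu$ vertices, so at most $m^{u-\nu}$ rings correspond to a given subset.
- For such a ring to count, its $ut$ unshared positions must contain at most one $1$. They are unaffected by the conditioning, so this has probability $p^{ut}\,(1+ut(1-p)/p)\le q^u(1+\kappa)$.

By $mq\le1$ and (1), these rings contribute at most
$$(1+\kappa)\sum_{\nu\ge1}\Big(\frac{k^2}{m}\Big)^{\nu}\le(1+\kappa)\frac{2k^2}{m}\le1 .$$
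Lemma 2 with $D=2$ now shows that the average $Q^*$ of the laws $Q(\cdot\mid E_{C,j})$ satisfies
$$Q^*\approx_\delta Q.\tag{4}$$

By (3) and (4), $Q^*(\mathrm{Dec}=0)\le2\delta$. Permuting vertices within layers, rotating the layers, and permuting positions within edges all preserve $Q$ and $\mathrm{Dec}$. These maps act transitively on pairs $(C,j)$. Hence
$$Q(\mathrm{Dec}=0\mid E_{C,j})\le2\delta\quad\text{for every }(C,j).\tag{5}$$

*Security.* Let $Q^0$ be the law of $Z$ on input $0$. Let $\mathrm{Sim}(0)$ sample from $Q^0$ and $\mathrm{Sim}(1)$ from $Q$. On input $0$, both conditions hold exactly. On input $1$, both hold with error $\delta$ by (3).

On input $*$, let $B$ be the bit received at $j$. It has the ideal output law and is independent of $(C,j)$. If $B=0$, the decoder outputs $0$. If $B=1$, it outputs $1$ except with probability $2\delta$, by (5). This proves (S) pointwise.

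Given $B=0$, the word $Z$ has law $Q^0$. Given $B=1$, it has law $Q^*$. By (4),
$$(Z,\mathrm{Dec}(Z))\approx_{2\delta}(Z,B)\approx_\delta(\mathrm{Sim}(B),B),$$
which is (R). ∎

**Proof of Proposition 3.** Choose inputs $x,x'$ whose rows have intersecting supports, ordered so that $\operatorname{supp}W_x$ is not contained in $S=\operatorname{supp}W_{x'}$. Then $p=W_x(S)$ lies in $(0,1)$.

The sender draws a uniform $J\in[n]$. To send $0$, she sends $x'$ in all $n$ positions. To send $1$, she replaces the symbol at $J$ by $x$. The receiver outputs $1$ if and only if he sees a symbol outside $S$. Condition (S) holds exactly and pointwise.

Let $\mathrm{Sim}(0)$ sample from $W_{x'}^{\otimes n}$. Let $\mathrm{Sim}(1)$ sample the received word on input $1$ conditioned on output $1$. The only case in which the simulation is inexact is input $1$ with output $0$. There, $Z$ has density $\frac1n\sum_ig(z_i)$ with respect to $W_{x'}^{\otimes n}$, where $g=W_x(\cdot\mid S)/W_{x'}$. The $\chi^2$-divergence is $\operatorname{Var}_{W_{x'}}(g)/n$, so $n=O(\delta^{-2})$ suffices. ∎

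**Proof of Proposition 4.** Let $W_x\ne W_{x'}$ both be positive at an output $z^*$. Sending $(x,x')$ for $0$ and $(x',x)$ for $1$ defines a binary-input channel $U$. Put
$$\imath(v,z)=\log\frac{U_0(z)+U_1(z)}{U_v(z)} .$$
For $z\sim U_v$, the law of $\imath(v,z)$ does not depend on $v$, because swapping the two coordinates exchanges $U_0$ and $U_1$. It takes the value $1$ at $(z^*,z^*)$. It is smaller than $1$ with positive probability, because $U_0\ne U_1$. Its variance is thus positive.

*Protocol.* Let $s=\lceil2\log(1/\delta)\rceil$ and $n=\lceil s^2/\delta^2\rceil$, and let $r$ be an integer within $1$ of $n\,\mathbb E\imath$. The sender draws uniform $V,g\in\mathbb F_2^n$ and $H\in\mathbb F_2^{r\times n}$. On input $a\in\mathbb F_2$, she sends $V$ through $U^{\otimes n}$, producing $Z$, and announces
$$(H,\ g,\ HV,\ \langle g,V\rangle+a).$$
Let $I(v,z)=\sum_i\imath(v_i,z_i)=-\log\Pr[V=v\mid Z=z]$. The receiver lists all $v$ with $I(v,Z)\le r-s$. There are at most $2^{r-s}$ of them. If exactly one satisfies $Hv=HV$, he uses it to unmask $a$. Otherwise he outputs $\bot$.

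*Condition (S).* Let $G$ be the event $I(V,Z)\le r-s$. It is independent of $(V,H,g)$. By the Berry–Esseen theorem,
$$|\Pr[G]-1/2|=O(\delta),\qquad\Pr\big[\,|I(V,Z)-r|<s\,\big]=O(\delta).\tag{6}$$
Let $Y'=a$ on $G$, and $Y'=\bot$ otherwise. The output differs from $Y'$ only if a listed $v\ne V$ has $Hv=HV$, which has probability at most $2^{-s}$. This proves (S) with error $O(\delta)$.

*Condition (R).* Fix $z$, and let
$$\pi(v)=\Pr[V=v\mid Z=z]\cdot\mathbf 1[I(v,z)\ge r+s],$$
with total mass $|\pi|\le1$. Let $A$ be $H$ with the row $g$ appended. Distinct vectors collide under $A$ with probability $2^{-r-1}$, so
$$\mathbb E_A\sum_{y\in\mathbb F_2^{r+1}}\big(\pi(A^{-1}y)-2^{-r-1}|\pi|\big)^2\le\sum_v\pi(v)^2\le2^{-r-s}.$$
By Cauchy–Schwarz, the corresponding expected $\ell_1$ distance is at most $2^{(1-s)/2}=O(\delta)$. Together with (6), this shows that replacing the last $r+1$ announced bits by fresh uniform bits, whenever $G$ fails, changes the joint law of the view and $Y'$ by $O(\delta)$.

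After the replacement, the law of the view given that $G$ fails does not depend on $a$. Let $\mathrm{Sim}(\bot)$ sample from it, and let $\mathrm{Sim}(a)$ sample the real view on input $a$ given $G$. Then (R) holds with error $O(\delta)$. It remains to implement the announcement over $W$ and rescale $\delta$. ∎

**Proof of Proposition 5.** Identify $\mathcal B$ with a cyclic group. Choose the least $t$ with $|\mathcal B|\max(p,1-p)^t\le\delta$, and let $\pi$ be the output law of $t$ uses of $\mathsf{Coin}_p$ on input $*$.

For each $a$, lay out the atoms of $\pi$ in lexicographic order as consecutive intervals of $[0,1)$, and do the same for $F_a$. Let $f_a$ map each atom of $\pi$ to the atom of $F_a$ containing its left endpoint. Fewer than $|\mathcal B|$ atoms of $\pi$ straddle a boundary. So the image $F_a'$ of $\pi$ under $f_a$ satisfies $F_a'\approx_\delta F_a$.

Let $M=\lceil|\mathcal B|/\delta^2\rceil$. There is a block of $t$ uses for each $(a',i)\in\mathcal A\times[M]$. The sender draws a uniform $J\in[M]$ and independent strings $u_{a',i}\sim\pi$. On input $a$, she sends $*^t$ in block $(a,J)$ and $u_{a',i}$ in every other block. Using the noiseless inputs $0$ and $1$, she also sends
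$$o=\sum_{(a',i)\ne(a,J)}f_{a'}(u_{a',i}).$$
The receiver obtains blocks $\hat u$ and outputs
$$Y'=\sum_{a',i}f_{a'}(\hat u_{a',i})-o=f_a(\hat u_{a,J}).$$
This has law $F_a'$ for every value of the coins, which proves (S) pointwise.

Let $\mathrm{Sim}(y)$ draw all blocks independently from $\pi$ and choose the offset $o$ that makes the output $y$. Given $Y'=y$, the real blocks have the law $Q^*$ of Lemma 2 for the $M$ independent events $\{f_a(\hat u_{a,i})=y\}$. The simulation error is therefore at most $\frac12(MF_a'(y))^{-1/2}$. Its average over $y\sim F_a'$ is at most $\frac12\sqrt{|\mathcal B|/M}\le\delta/2$. Replacing $F_a'$ by $F_a$ costs a further $\delta$. ∎

**Proof of Theorem 1.** *Part 1.* Any two rows of a trivial channel are equal or have disjoint supports. Each received symbol therefore identifies the row that produced it. By resampling from these rows, the receiver obtains a word $Z'$ such that $Z$ and $Z'$ are independent and identically distributed given the input and $R$. By (S), the pair $(\mathrm{Dec}(Z),\mathrm{Dec}(Z'))$ is within $2\varepsilon$ of two independent outputs of $\mathsf{ROT}$.

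For uniform messages, two independent outputs allow both messages to be guessed with probability $3/4$. One output allows this with probability only $1/2$. By (R), $3/4-2\varepsilon\le1/2+\varepsilon$.

*Part 2.* We choose the errors from the outside in.

1. Emulate $F$ over $\mathsf{Coin}_p$ with error $\varepsilon/4$ and $n_1$ uses (Proposition 5).
2. Emulate $\mathsf{Coin}_p$ over $\mathsf{ZC}_p$ with error $\varepsilon/(4n_1)$ and $n_2$ uses (Proposition 2).
3. Emulate $\mathsf{ZC}_p$ with error $\varepsilon/(4n_1n_2)$ and $n_3$ uses (Proposition 3). Use $W$ if it is erasure-like, and $\mathsf{BEC}_{1/2}$ otherwise. This choice determines $p$.
4. In the second case, emulate $\mathsf{BEC}_{1/2}$ over $W$ with error $\varepsilon/(4n_1n_2n_3)$ (Proposition 4).

By Lemma 1, the total error is at most $\varepsilon$. Each length is bounded by a polynomial of absolute degree, so their product is too. Only step 4 has an inefficient decoder. For erasure-like $W$, every step is also pointwise. ∎

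### A.2 Security against a Malicious Sender

**Locks.** For a uniform key $v\in\mathbb F_2^n$ and a string $w\in\mathbb F_2^\ell$, define
$$\mathrm{Lock}_r(v,w)=(H,\ G,\ Hv,\ Gv+w),$$
where $H\in\mathbb F_2^{r\times n}$ and $G\in\mathbb F_2^{\ell\times n}$ are uniform. Suppose the receiver knows $v$ only outside a set $U$ that is independent of $(v,H,G)$. A uniform binary matrix whose dimensions differ by at least $s$ has full rank except with probability $2^{-s}$. Restricting to the columns in $U$ gives two facts, each valid except with that probability.

- **(L1)** If $|U|\le r-s$, Gaussian elimination recovers $v$, and hence $w$.
- **(L2)** If $|U|\ge r+\ell+s$, the last $r+\ell$ bits of the lock are uniform given $H$, $G$ and the known key bits, whatever $w$ is.

**Proof of Theorem 2.** Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Let $K$ be the least odd integer above $\delta^{-12}$, and put $\eta=\delta/K$ and $s=\lceil\log(1/\eta)\rceil$. The proof of Theorem 1 gives an efficient pointwise *base protocol* for $\mathsf{ROT}$ over $\mathsf{BEC}_p$ with error $\eta$. Its input and coins form a string $\omega$ of length $\ell=\mathrm{poly}(1/\delta)$. Whether a string is a legal pair of input and coins can be checked efficiently.

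*One instance.* The sender sends the base codeword $\mathrm{Enc}(\omega)$, which we call the *main block*. She also sends a uniform key $v\in\mathbb F_2^{n'}$ over the channel and announces $\mathrm{Lock}_{r'}(v,\omega)$. The instance is *opened* if at most $r'-s$ key bits are erased.

Choose $n'=\mathrm{poly}(1/\delta)$ so that every atom of $\mathrm{Bin}(n',p)$ is at most $\eta/(\ell+2s)$. Choose the least $r'$ for which the probability $\theta$ of opening is at least $\delta^3$. Then $\theta\le2\delta^3$.

The receiver always decodes the main block. If the instance is opened, he also tries to unlock it. He aborts unless he recovers a unique legal string whose encoding agrees with every unerased symbol of the main block.

Consider the channel $\mathsf{ROT}^\theta$ that, on input $(\alpha^0,\alpha^1)$, draws a fair bit $b$ and outputs $(b,\alpha^0,\alpha^1)$ with probability $\theta$, and $(b,\alpha^b)$ otherwise. With an honest sender, an instance emulates $\mathsf{ROT}^\theta$ with error $O(\eta)$.

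Condition (S) holds because opening is independent of the coins and of the main block, and an opened instance passes the check by (L1). For (R), the simulator of an opened instance knows the whole input, so it samples the real view conditioned on opening and on $b$. The probability that an instance is unopened with fewer than $r'+\ell+s$ erased key bits is at most $\eta$. For the other unopened instances, (L2) lets the simulator lock the zero string in place of $\omega$, and the base simulator supplies the main block.

*The protocol.* The sender draws uniform keys $\alpha^0,\alpha^1\in\mathbb F_2^K$ and runs $K$ instances on the inputs $(\alpha^0_i,\alpha^1_i)$. With $r=\lfloor K(1-\theta)/2\rfloor$, she announces $\mathrm{Lock}_r(\alpha^0,m_0)$ and $\mathrm{Lock}_r(\alpha^1,m_1)$. Every announcement is implemented on its own channel uses, with error $\eta$.

The receiver aborts if and only if some instance aborts. Otherwise he takes $b$ to be the majority of the decoded indices $b_1,\dots,b_K$ and tries to unlock $m_b$. He outputs $b$ and the result, using $0$ if unlocking fails.

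*Conditions (S) and (R).* By Lemma 1, at a cost of $O(K\eta)=O(\delta)$, we may replace the instances by $\mathsf{ROT}^\theta$. Let $\Sigma=\sum_ib_i-K/2$, and let $O_c\sim\mathrm{Bin}(K,\theta/2)$ count the opened instances with $b_i=c$. The sets $U_c$ of unknown positions of $\alpha^c$ satisfy
$$|U_0|=K/2+\Sigma-O_1,\qquad|U_1|=K/2-\Sigma-O_0 .$$
By Chebyshev's inequality, each $O_c$ is within $\delta\sqrt K/2$ of $\theta K/2$, except with probability $2\theta/\delta^2\le4\delta$. The atoms of $\Sigma$ are $O(K^{-1/2})$, so $|\Sigma|\ge\delta\sqrt K$ except with probability $O(\delta)$. For small $\delta$ we have $\delta\sqrt K/2\ge s+1$. Outside these exceptional events, therefore,
$$|U_b|\le r-s,\qquad|U_{1-b}|\ge r+1+s .$$
The bit $b$ is fair and independent of the sender's coins, so (L1) gives (S). By (L2), condition (R) holds for the simulator that sets $m_{1-b}=0$ and runs the protocol conditioned on majority $b$. Both errors are $O(\delta)$.

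*Condition (M).* Fix any transmitted word. The instances use disjoint channel positions, so their outcomes are independent. Let $\beta_i\le\theta$ be the probability that instance $i$ aborts. If $\sum_i\beta_i>\ln(1/\delta)$, the receiver aborts with probability at least $1-\delta$, and (M) holds. Assume from now on that $\sum_i\beta_i\le\ln(1/\delta)$.

Call an instance *valid* if its main block encodes a legal string. An invalid instance is opened with probability $\theta$, since opening depends only on erasures. Condition on the received key and lock of an opened invalid instance. Either the receiver aborts at once, or he recovers a legal string whose encoding differs from the main block in some position. That position is unerased with probability $1-p$. Thus $\beta_i\ge\theta(1-p)$, and at most $\ln(1/\delta)/(\theta(1-p))$ instances are invalid.

Now condition on there being no abort. The instances remain independent. Because the base protocol is pointwise, the index of a valid instance was within $\eta$ of fair before conditioning. It is within $\eta+\beta_i$ of fair afterwards. We can therefore couple $(b_i)_i$ with $K$ independent fair bits so that the expected number of disagreements is at most
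$$\frac{\ln(1/\delta)}{\theta(1-p)}+K\eta+\ln(1/\delta)=O(\delta^{-4}).$$
By Markov's inequality, there are $O(\delta^{-5})$ disagreements except with probability $\delta$. The sum of the fair bits lies within this distance of $K/2$ with probability $O(\delta^{-5}K^{-1/2})=O(\delta)$. So, given no abort, $b$ is within $O(\delta)$ of fair.

For $c\in\{0,1\}$, independently draw $M_c$ from the law of the receiver's message given no abort and $b=c$. Given no abort, his output is within $O(\delta)$ of the output of $\mathsf{ROT}$ on $(M_0,M_1)$. Mixing this law with "abort", at the true abort probability, proves (M). ∎
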